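\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\per}{\mathrm{per}}
\newcommand{\amp}{\mathrm{amp}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\title{\textsc{Quasi-Polynomial Equivalence of the Periodogram and Least Squares for Multiple Component Chirp Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the 2-D chirp model with $p$ components and ask how much is lost when the least squares criterion is replaced by the periodogram. The usual answers are asymptotic and treat the components as orthogonal. Sampled chirps, however, can be linearly dependent even when their parameters are far apart. We prove that the loss is at most a quasi-polynomial factor in $p$, for every sample size and all parameter values. This follows from a new inequality: on any interval of integers, a sum of $k$ polynomial phases of bounded degree can be re-expanded, changing only the linear terms of the phases, with total amplitude at most $C\exp\{(\log k)^{C}\}$ times its root mean square. Consequently one residual periodogram bounds the gap between any fit and the global least squares optimum. A block of quasi-polynomial side determines the whole signal, while a side linear in $p$ is not enough. A damped sequential periodogram method is strongly consistent for up to $\exp\{(\log MN)^{1/127}\}$ arbitrary components.
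\end{abstract}

\section{Introduction}
The multiple component two dimensional (2-D) chirp model is
\begin{equation}\label{eq:model}
y(m,n)=s(m,n)+X(m,n),\qquad m=1,\dots,M,\quad n=1,\dots,N,
\end{equation}
where $X$ is a stationary error field and
\begin{equation}\label{eq:signal}
s(m,n)=\sum_{j=1}^p\big\{A_j\cos\varphi_j(m,n)+B_j\sin\varphi_j(m,n)\big\},\qquad
\varphi_j=\alpha_jm+\beta_jm^2+\gamma_jn+\delta_jn^2 .
\end{equation}
It is used to describe gray-scale textures. The least squares estimator (LSE) requires a non-convex search over $4p$ non-linear parameters. Grover, Kundu and Mitra \cite{GKM18} proposed instead to maximise a periodogram in four variables, subtract the fitted component, and repeat. The results are called approximate least squares estimators (ALSEs). Related work includes Kundu and Nandi \cite{KN} in one dimension and the row and column method of \cite{GKM19}.

In these papers $p$ and the parameters are fixed, and different components are treated as asymptotically orthogonal. This cannot hold uniformly. Nearby components may nearly cancel, as they do for sinusoids. Sampled chirps also satisfy arithmetic relations, the simplest being
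\begin{equation}\label{eq:gauss}
e^{i\pi m^2/2}=\tfrac{1+i}{2}+\tfrac{1-i}{2}\,e^{i\pi m},\qquad m\in\Z .
\end{equation}
There is such a relation for every rational multiple of $\pi$, and each can be multiplied by an arbitrary chirp. So the amplitudes in \eqref{eq:signal} may be arbitrarily large compared with the signal. What survives the cancellation might look like noise to the periodogram, although least squares fits it exactly.

Our goal is to show that this does not happen. Write $I_y$ for the periodogram of $y$, and $Q_p$ for the infimum of the residual sum of squares over all fits with $p$ components. We prove, for every real array $y$ and all $M,N,p$, that
\begin{equation}\label{eq:headline}
\tfrac12\max I_y\ \le\ \sum_{m,n}y(m,n)^2-Q_p\ \le\ C\exp\{6(\log 4p)^{126}\}\,\max I_y .
\end{equation}
No separation, amplitude bound or exceptional set is involved. The main difficulty is the dependence on $p$. A chain of $p$ relations like \eqref{eq:gauss} can have a common period exponential in $p$, so collecting related components into groups costs at least an exponential factor. We also obtain the bounds for polynomial phases of any fixed degree.

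The closest earlier results concern sinusoids. Inequalities free of separation conditions go back to Tur\'an \cite{Turan}. Polynomial bounds for the maximum in terms of the root mean square are given by K\'os \cite{Kos}, Erd\'elyi \cite{Erdelyi} and Chen, Kane, Price and Song \cite{CKPS}. These use the shift invariance of a span of sinusoids, which a span of chirps does not have. The total amplitude that we bound is the atomic norm used in line spectral estimation \cite{BTR}. It dominates the maximum, and it is dual to the periodogram.

For quadratic phases on $\mathbb F_2^r$, the parallel question is to bound stabilizer extent by stabilizer rank $k$. Kalra and Sinha \cite{KS} bound the total amplitude by $\sqrt e\,(2k)^{k+1/2}$, Sinha and Lovitz \cite{SL} improve this, and Dutt \cite{Dutt} discusses what a polynomial bound would give. That setting has a fixed finite field and no continuous parameters, and its results do not apply to \eqref{eq:signal}.

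Section 2 fixes the assumptions and notation. Section 3 states the main inequality and describes the method. Section 4 compares the periodogram with least squares and gives the sampling theorem. Section 5 treats sequential estimation, and Section 6 concludes. Proofs are collected in the appendices.

\section{Model Assumptions, Notations and Preliminary Results}
The following assumption, taken from \cite{GKM18}, is needed only for the probabilistic statements.

\medskip\noindent\underline{\textbf{Assumption 1.}} $X(m,n)=\sum_{j,l\in\Z}a(j,l)\epsilon(m-j,n-l)$, where $\sum|a(j,l)|<\infty$ and the $\epsilon(m,n)$ are i.i.d.\ with mean zero and finite fourth moment.

\medskip
We write $e(x)=e^{2\pi ix}$. On a finite set or a probability space, $\langle f,g\rangle$ is the \emph{average} of $f\bar g$, and $\|f\|^2=\langle f,f\rangle$. The Wiener norm of a function $u$ on $\{1,\dots,n\}$ is
\[
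\|u\|_W=\inf\Big\{\sum_\nu|c_\nu|:\ u(t)=\sum_\nu c_\nu e(\xi_\nu t)\text{ for }1\le t\le n,\ \xi_\nu\in\mathbb R\Big\}.
\]
The discrete Fourier transform gives $\|u\|_W\le\sqrt n\,\|u\|$.

Let $\cS_p$ be the set of all signals \eqref{eq:signal} with arbitrary real parameters, zero amplitudes included. For $\vt=(\alpha,\beta,\gamma,\delta)\in[0,2\pi]^4$, put $\psi_{\vt}(m,n)=e^{i(\alpha m+\beta m^2+\gamma n+\delta n^2)}$. For an $M\times N$ array $f$, define
\begin{gather*}
I_f(\vt)=2MN|\langle f,\psi_{\vt}\rangle|^2,\qquad Q(f)=MN\|y-f\|^2,\qquad Q_p=\inf_{f\in\cS_p}Q(f),\\
\|f\|_\per=\max_{\vt}|\langle f,\psi_{\vt}\rangle|,\qquad
\|f\|_\amp=\inf\Big\{\sum_\nu|c_\nu|:\ f=\sum_\nu c_\nu\psi_{\vt_\nu}\Big\}.
\end{gather*}
From the definitions,
\begin{equation}\label{eq:dual}
|\langle f,g\rangle|\le\|f\|_\amp\|g\|_\per .
\end{equation}
We need three preliminary results. The first two are classical.

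\begin{lemma}\label{lem:weyl}
Let $P(t)=\sum_{l\le d}a_lt^l$ be real and $0<\eta<1/2$. If $|\sum_{t=1}^ne(P(t))|\ge\eta n$, then there is a positive integer $q\le\eta^{-C}$ such that $qa_l$ is within $\eta^{-C}n^{-l}$ of an integer for $1\le l\le d$. Here $C$ depends only on $d$.
\end{lemma}
\begin{proof}
This form of Weyl's inequality is Proposition 4.3 of Green and Tao \cite{GT}, written in the monomial basis.
\end{proof}

\begin{lemma}\label{lem:weil}
If $v>d$ is prime and $f\in\Z[t]$ has degree at most $d$ and is non-constant modulo $v$, then $|\sum_{t=1}^ve(f(t)/v)|\le(d-1)\sqrt v$.
\end{lemma}
\begin{proof} See Weil \cite{Weil}. \end{proof}

\begin{lemma}\label{lem:noise}
Under Assumption 1, $\tau=\|X\|_\per$ satisfies $E\tau^4\le C\{\log(2MN)/MN\}^2$, where $C$ depends on the law of $X$. Moreover $(MN)^{1/5}\tau\to0$ almost surely as $MN\to\infty$.
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

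\section{The Main Inequality}
\begin{theorem}\label{thm:main}
For each $d\ge2$ there is a constant $C_d$ such that the following holds with
\[
K_d(k)=C_d\exp\{(\log k)^{60d+6}\}.
\]
Let $n,k\ge1$, let $P_1,\dots,P_k$ be any real polynomials of degree at most $d$, and let $s=\sum_jc_je(P_j)$ with any $c_j\in\mathbb C$. Then on $\{1,\dots,n\}$ we can write
\[
s=\sum_{j=1}^ke(P_j)\,u_j\qquad\text{with}\qquad\sum_{j=1}^k\|u_j\|_W\le K_d(k)\,\|s\| .
\]
\end{theorem}
\begin{proof} See Appendix C, which uses Appendices A and B. \end{proof}

Since the $c_j$ are unbounded, we cannot afford any error proportional to $\sum|c_j|$. We therefore enlarge the span of the phases to a space that is \emph{exactly} invariant under a family of orthogonal projections. Removing these projections one after another, as in Kaczmarz's method, turns out to be a contraction in a norm of $\ell^1$ type.

By Lemma \ref{lem:weyl}, two phases interact only if their difference is a rational polynomial plus a slowly varying one. Appendix A treats the slowly varying part and each small prime of the denominator. It uses Wronskians, in the tradition of Voorhoeve, van der Poorten and Tijdeman \cite{VPT}, and a recursion that halves the number of terms. Appendix B treats all the large primes together, at polynomial cost. Its random radii are suggested by the clustering method of Miller, Peng and Xu \cite{MPX}. Appendix C joins the two parts, using the graph decomposition of Awerbuch and Peleg \cite{AP} and Linial and Saks \cite{LS}.

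For the 2-D model put
\[
\kappa_p=2\sqrt p\,K_2(4p)^2\le C\exp\{3(\log4p)^{126}\}.
\]

\begin{theorem}\label{thm:2d}
For all $M,N,p$ and every $h\in\cS_{2p}$,
\[
\|h\|_\per\le\|h\|\le\|h\|_\amp\le\kappa_p\|h\|\le\kappa_p^2\|h\|_\per .
\]
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

\section{The Periodogram, Least Squares and Sampling}
The next result is deterministic. It does not assume that the data follow the model.

\begin{theorem}\label{thm:equiv}
For every real array $y$ and every $f\in\cS_p$,
\[
Q(f)-Q_p\le\tfrac12\kappa_p^2\max_{\vt}I_{y-f}(\vt),\qquad
Q(f)-Q_{p+1}\ge\tfrac12\max_{\vt}I_{y-f}(\vt).
\]
Moreover \eqref{eq:headline} holds.
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

Thus one search in four variables bounds how far any fit is from the global optimum in $6p$ variables. In particular, a poor local minimum of $Q$ always leaves a peak in the residual periodogram.

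We next ask how many samples determine the signal. A sum of $k$ complex sinusoids that vanishes at $k$ consecutive integers vanishes identically. This fact underlies Prony's method. For chirps we have the following.

\begin{theorem}\label{thm:sampling}
(a) If a linear combination of $k$ phases $e(P_j)$ of degree at most $d$ vanishes at $K_d(k)^2$ or more consecutive integers, then it vanishes on $\Z$. Hence two signals in $\cS_p$ that agree on a square block of side at least $K_2(4p)^2$ agree on $\Z^2$.

(b) There is $c>0$ such that, for infinitely many $p$, some non-zero signal in $\cS_p$ vanishes on a square block of side at least $p^{1+c/\log\log p}$.
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

Part (a) also shows that, for large $n$, the indicator of one point of $\{1,\dots,n\}$ needs at least $\exp\{c_d(\log n)^{1/(60d+6)}\}$ phases of degree $d$. This exceeds every power of $\log n$.

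\section{Sequential Estimation}
\subsection{Algorithm}
We use the sequential procedure of \cite{GKM18} over the full parameter range, with two changes. The fitted amplitudes are halved, and a threshold $\omega>0$ replaces the knowledge of $p$.

\medskip\noindent
\textit{Step 1:} Set $\tilde s=0$.

\noindent\textit{Step 2:} Find $\tilde\vt$ maximising $I_{y-\tilde s}$, and put $c=\langle y-\tilde s,\psi_{\tilde\vt}\rangle$.

\noindent\textit{Step 3:} If $|c|\le\omega$, stop and return $\tilde s$. Otherwise add $\re(c\psi_{\tilde\vt})$ to $\tilde s$ and go to Step 2.

\subsection{Asymptotic Properties}
By \eqref{eq:gauss} the parameters need not be identifiable, so we measure the error in the signal. The infimum $Q_p$ need not be attained, so we call any $\hat s\in\cS_p$ with $Q(\hat s)\le Q_p+1$ an LSE.

\begin{theorem}\label{thm:stat}
Let $y=s+X$ with $s\in\cS_p$, and let $\tau=\|X\|_\per$.

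(a) Every LSE satisfies $\|\hat s-s\|\le2\kappa_p\tau+(MN)^{-1/2}$. Every $f\in\cS_p$ satisfies
\[
\|f-s\|\le\kappa_p(\tau+\|y-f\|_\per).
\]

(b) If $\tau\le\omega/4$, the algorithm makes at most $2\|s\|^2/\omega^2$ updates, and
\[
\|\tilde s-s\|\le\|s\|^{6/7}(2\kappa_p\omega)^{1/7}.
\]

(c) Let Assumption 1 hold, take $\omega=(MN)^{-1/5}$, and fix $b>0$. Almost surely, as $MN\to\infty$, we have $\|\tilde s-s\|\le(MN)^{-1/35+o(1)}$ uniformly over all $s\in\cS_p$ with $\|s\|\le b$ and $p\le\exp\{(\log MN)^{1/127}\}$.
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

In the range of (c), part (a) and Lemma \ref{lem:noise} give the LSE an error of $(MN)^{-1/2+o(1)}$ in probability. They give the same rate to every fit in $\cS_p$ whose residual periodogram peak is of the order of that of the noise.

\section{Conclusion}
We have shown that the periodogram and the least squares criterion for $p$ chirps agree up to a factor quasi-polynomial in $p$. This holds for all sample sizes and parameter values. It gives a sampling theorem, and a sequential estimator that needs neither separated components nor ordered amplitudes.

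The exponent $60d+6$ has not been optimised, and the constants are not meant for numerical use. We have not proved a polynomial bound in Theorem \ref{thm:main}. The large primes cost only a polynomial factor, and the remaining loss comes from the small primes, the real variable and their gluing. We also do not claim that the rate of the sequential estimator is optimal.

\appendix
\section*{Appendix A}
In Appendices A--C the degree $d$ is fixed, $k$ is sufficiently large in terms of $d$, and $p$ denotes a \emph{prime}. We put
\[
\ell=\log k,\qquad\varepsilon=e^{-\ell^2}.
\]
The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$ and may change from line to line.

A \emph{place} $v$ is either $\infty$ or a prime $p\le k$. Let $\cO_\infty=[0,1]$ and let $\cO_p=\Z_p$, the $p$-adic integers, each with its uniform probability measure. A \emph{local phase} is a polynomial $S$ of degree at most $d$ without constant term.
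\begin{itemize}
\item At $\infty$ its coefficients are real, and its \emph{height} $|S|$ is their largest modulus.
\item At $p$ its coefficients lie in $\Z[1/p]/\Z$, and $|S|$ is their least common denominator.
\end{itemize}
For a set $\Sigma$ of local phases, let $V(\Sigma)\subset L^2(\cO_v)$ be the span of the functions $e(S)$, $S\in\Sigma$.

\begin{lemma}\label{lem:growth}
Let $\Sigma$ consist of at most $k$ phases at $\infty$ of height at most $H$, where $1\le H\le e^k$. Let $h\in V(\Sigma)$ and $\rho=e^{-2k}$.

(a) Let $\lambda\in\mathbb R$, and suppose $2\pi\re S'(\zeta)\ge\lambda$ for all $S\in\Sigma$ and $|\zeta|\le20$. Then
\[
|h(x+iy)|\le e^{k^5-\lambda y}\int_0^\rho|h|\qquad(|x|\le10,\ 0\le y\le10).
\]

(b) On $[0,1]$ we have $\|h\|_\infty+\|h'\|_\infty\le(kH)^C\|h\|$.
\end{lemma}
\begin{proof}
(a) Let $\Sigma=\{S_1,\dots,S_m\}$ and $h\ne0$. The functions $e(S_j)$ are linearly independent. So the Wronskian of the first $j$ of them is $w_je(S_1+\dots+S_j)$, where $w_j$ is a non-zero polynomial of degree at most $dk^2$. Put $w_0=1$, $h_0=h$ and
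\[
h_j=h_{j-1}'-\Big(2\pi iS_j'+\frac{w_j'}{w_j}-\frac{w_{j-1}'}{w_{j-1}}\Big)h_{j-1}.
\]
By the Frobenius factorisation, $h_j$ is the Wronskian of $e(S_1),\dots,e(S_j),h$ divided by that of $e(S_1),\dots,e(S_j)$. Hence $h_m=0$.

Let $Z$ be the multiset of zeros of all the $w_j$, so that $|Z|\le dk^3$. Put $\mathcal N=(\sum_{j<m}|h_j|^2)^{1/2}$. Along a segment with unit direction $u$ that avoids $Z$, the derivative of $\log\mathcal N$ is at most
\begin{equation}\label{eq:ode}
1+\max_j\re(2\pi iuS_j')+\sum_{\xi\in Z}|\zeta-\xi|^{-1}.
\end{equation}
On $|\zeta|\le20$, both $2\pi|S_j'|$ and $2\pi|S_j''|$ are at most $1/\rho$. We may therefore assume $|\lambda|\le1/\rho$.

Call a horizontal or vertical line \emph{free} if its distance from $Z$ is at least $\rho^2$. Every horizontal or vertical strip of width $\rho$ contains a free line. On a segment of a free line inside $|\zeta|\le20$, the last term of \eqref{eq:ode} has integral $O(k^4)$. The middle term has integral $O(1)$ on segments of length $O(\rho)$. The same is true on horizontal segments within $O(\rho)$ of the real axis, because $S_j$ is real. On upward vertical segments the middle term is at most $-\lambda$.

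Fix a crossing point $\zeta_0$ of two free lines with $|\zeta_0|\le\rho$. Any point $x+iy$ with $|x|\le10$ and $-10\rho\le y\le10$ lies in a rectangle of diameter $O(\rho)$ bounded by free lines. We reach each boundary point from $\zeta_0$ along free lines, moving first horizontally, then vertically, and then around the rectangle. The maximum principle gives
\begin{equation}\label{eq:prop}
|h(x+iy)|\le e^{Ck^4-\lambda y}\mathcal N(\zeta_0).
\end{equation}

Let $\mu(r)=\max_{|\zeta|\le r\rho}|h|$ and $\mu_0=\max_{[0,\rho]}|h|$. Cauchy's estimate on $k$ shrinking discs inside $|\zeta-\zeta_0|\le\rho^2/2$ gives $\mathcal N(\zeta_0)\le e^{Ck^2}\mu(2)$. With \eqref{eq:prop} this gives $\mu(10)\le e^{Ck^4}\mu(2)$.

The two-constants theorem, in the disc $|\zeta|<10\rho$ slit along $[0,\rho]$, gives $\mu(2)\le\mu(10)^{1-c}\mu_0^c$. Hence $\mu(2)\le e^{Ck^4}\mu_0$. It follows that $|h'|\le e^{Ck^4}\mu_0$ on $[0,\rho]$, and so $\mu_0\le e^{Ck^4}\int_0^\rho|h|$. Inserting these bounds in \eqref{eq:prop} proves (a).

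(b) Apply (a) with $\lambda=-CH$ to $h(\zeta)$ and to $\overline{h(\bar\zeta)}$. This gives $|h|\le e^{k^5+CH}\|h\|$ on $|\zeta|\le10$. The Taylor polynomial $T$ of $h$, of a suitable degree $r=O(k^5+H)$, therefore satisfies $|h-T|+|h'-T'|\le\|h\|$ on $[0,1]$. Now use the classical inequalities $\|T\|_\infty\le(r+1)\|T\|$ and $\|T'\|_\infty\le2r^2\|T\|_\infty$.
\end{proof}

For a weight $w\ge0$ write $\langle f,g\rangle_w=\int wf\bar g$, with norm $\|\cdot\|_w$. Put $B=8d+14$.

\begin{lemma}\label{lem:sep}
Let $0<\eta\le1/k$. Let $\Sigma_1,\Sigma_2$ be sets of phases at one place, with at most $k$ elements in all, and of height at most $e^k$ if $v=\infty$. Suppose $|S_1-S_2|\ge\eta^{-B}$ for all $S_1\in\Sigma_1$ and $S_2\in\Sigma_2$. Then there is $w:\cO_v\to[0,1]$ with $\int(1-w)\le\eta$ such that
\[
|\langle g_1,g_2\rangle_w|\le\eta\|g_1\|_w\|g_2\|_w\qquad\text{for all }g_i\in V(\Sigma_i).
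\]
\end{lemma}
\begin{proof}
Call the polynomials $S_1-S_2$ the cross differences.

\emph{The case $v=p$.} Write a cross difference as $f/p^m$, with $f\in\Z[t]$, $f(0)=0$ and $f\not\equiv0\pmod p$. Let $p^b$ be the least power of $p$ that is at least $\eta^{-4d}$. Since $p\le1/\eta$, we have $m\ge2b$.

Discard the residue classes modulo $p^b$ on which $p^b\mid f'$. Some coefficient of $f'$ has $p$-adic absolute value at least $1/d$. Factorising $f'$ over $\overline{\mathbb Q}_p$ shows that every discarded point is within $(dp^{-b})^{1/d}\le2\eta^4$ of a root. Over all cross differences, we discard measure at most $2dk^2\eta^4\le\eta$. Let $w$ be the indicator of the remaining set.

On a remaining class, $f'$ has a constant valuation $\nu<b$. For $u\in\Z$, the shift $t\mapsto t+p^{m-\nu-1}u$ preserves the class and multiplies $e(f(t)/p^m)$ by $e(uf'(t)/p^{\nu+1})$. Averaging over $u$ modulo $p$ shows that $e(f/p^m)$ has integral zero on the class. Thus $\langle g_1,g_2\rangle_w=0$.

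\emph{The case $v=\infty$.} Put $r=\eta^4$. Call $a\in[0,1]$ \emph{good} if it is at distance at least $100dr$ from $0$, from $1$, and from all complex zeros of the derivatives of the cross differences. The good set has measure at least $1-\eta$.

Fix a good $a$, and use the variable $x$ given by $a+rx$. Factorise the $x$-derivative of a cross difference. Its value at $x=0$ is real, with modulus at least $cr^d\eta^{-B}$. On the disc $|x|\le20$, it differs from this value by at most a quarter of that modulus. So its real part has constant sign on the disc, and has modulus at least $\lambda=\eta^{-13}$.

Order $\Sigma_1\cup\Sigma_2$ by the value of $S'(a)$, and cut the list into maximal runs that belong to the same $\Sigma_i$. A phase from a later run minus a phase from an earlier run is a sum of one or two cross differences, each signed so that its derivative is positive. Let $f_1$ and $f_2$ lie in the spans of a later and an earlier run. Then Lemma \ref{lem:growth}(a) applies to $h=f_1\bar f_2$, with $k^2$ in place of $k$ and with this $\lambda$.

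Let $T=k^{10}$ and $\phi(x)=(1-x^2)^T$ on $[-1,1]$. Move the contour of $\int_{-1}^1\phi h$ to the two segments from $-1$ to $i$ to $1$. At height $y$ on these segments, $|1-x^2|\le3y$. Hence
\[
\Big|\int_{-1}^1\phi h\Big|\le3\sup_{y\ge0}(3y)^Te^{T-\lambda y}\int_0^{e^{-2k^2}}|h|
\le6\Big(\frac{3T}{\lambda}\Big)^T\int_{-1}^1\phi|h|\le\eta^3\|f_1\|_\phi\|f_2\|_\phi .
\]
There are at most $k$ runs, so $|\langle g_1,g_2\rangle_\phi|\le2k\eta^3\|g_1\|_\phi\|g_2\|_\phi\le\eta\|g_1\|_\phi\|g_2\|_\phi$.

Return to the original variable, normalise the bump $\phi$ to have mass one, and integrate it over all good centres $a$. The resulting weight satisfies $0\le w\le1$ and $\int w\ge1-\eta$. The Cauchy--Schwarz inequality in $a$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\Sigma$ consist of at most $k$ phases at one place, of height at most $e^{k/2}$ if $v=\infty$.

(a) $\|g\|_\infty\le e^{C\ell^2}\|g\|$ for all $g\in V(\Sigma)$.

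(b) There is $L=e^{C\ell^2}$ with the following property. If $\Sigma_1,\Sigma_2\subset\Sigma$ and all their cross differences have height greater than $L$, then $|\langle g_1,g_2\rangle|\le\varepsilon\|g_1\|\|g_2\|$ for all $g_i\in V(\Sigma_i)$.
\end{lemma}
\begin{proof}
(a) It is enough to bound $|g(0)|$, allowing heights up to $e^k$. Indeed, at $p$ we can translate. At $\infty$, every point is an endpoint of a subinterval of length $1/2$, which we can rescale.

By Lemma \ref{lem:growth}(b) we can choose $\eta=k^{-C}$ so that every combination $u$ of at most $k$ phases at $\infty$, of height at most $k$, satisfies $|u|\ge\|u\|_\infty/2$ on a set of measure $2\eta$. For any weight $0\le w\le1$ with $\int(1-w)\le\eta$, we then have
\begin{equation}\label{eq:remez}
\|u\|_\infty\le2\eta^{-1/2}\|u\|_w .
\end{equation}
At $\infty$ let $r=\eta^B$. At $p$ let $r$ be the least power of $p$ that is at least $\eta^{-B}$. The sets $U_\nu=r^\nu\cO_v$ are nested and have measure at least $k^{-C\nu}$. Let $\nu_0=\lfloor\log_2k\rfloor+1$. The root mean square of $g$ on each $U_\nu$ with $\nu\le\nu_0$ is at most $\Lambda=e^{C\ell^2}\|g\|$.

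Join $S_1,S_2\in\Sigma$ at level $\nu$ if $(S_1-S_2)(r^\nu x)$ has height at most $1$. Call the connected components the classes of level $\nu$. Each is a union of classes of level $\nu-1$. For a class $A$ of level $\nu$, let $g_A$ be the corresponding part of $g$, and put $m(A)=\sup_{U_\nu}|g_A|$.

Let $A$ have level $\nu$, where $1\le\nu\le\nu_0$, and rescale $U_{\nu-1}$ to $\cO_v$. The cross differences between $A$ and its complement then have height at least $\eta^{-B}$. Lemma \ref{lem:sep} gives a weight with $\|g_A\|_w\le2\|g\|_w\le2\Lambda$.

Split $A$ into classes $A_1,A_2,\dots$ of level $\nu-1$, with $A_1$ the largest. After the rescaling, differences within $A_1$ have height at most $k$ at $\infty$, and they vanish at $p$. So \eqref{eq:remez} applies to $g_{A_1}$ in both cases, and
\[
m(A_1)\le2\eta^{-1/2}\Big(2\Lambda+\sum_{i\ge2}m(A_i)\Big).
\]
Therefore $m(A)\le k^C(\Lambda+\max_{i\ge2}m(A_i))$, where $|A_i|\le|A|/2$ for $i\ge2$. Started at level $\nu_0$, this recursion ends at level $1$ at the latest. Summing over the classes of level $\nu_0$ gives $|g(0)|\le k^{C\nu_0}\Lambda$.

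(b) Apply Lemma \ref{lem:sep} with a new $\eta$, and bound $\int(1-w)|g_1g_2|$ by (a). This gives $|\langle g_1,g_2\rangle|\le\eta(1+e^{C\ell^2})\|g_1\|\|g_2\|$. Choose $\eta$ to make the factor equal to $\varepsilon$, and take $L\ge\eta^{-B}$.
\end{proof}

\section*{Appendix B}
Put $z=\ell^{60d}$ and $\theta=1/(24d)$, so that $z^{-2\theta}=\ell^{-5}$. A positive integer is \emph{rough} if it has no prime factor $p\le z$. Let $\mathbb H$ be the space of functions on $\Z$ with a rough period, with the mean value inner product.

A \emph{rough phase} is a function $e(R)$, where $R$ has degree at most $d$ and rational coefficients with rough denominators. An \emph{atom} is a function
\[
\sigma(t)=\sqrt r\;\mathbf 1\{t\equiv a\bmod r\}\,e(R(t)),
\]
where $r$ is rough and $e(R)$ is a rough phase. We identify atoms that differ by a unimodular constant. Atoms have norm one, and multiplication by a rough phase permutes them.

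Let $q(\sigma)$ be the least period of $\sigma$. Let $E_q$ be the orthogonal projection onto the functions of period $q$. Let $T_x$ be the orthogonal projection onto the span of the characters $e(at/q)$ with $q\le x$ rough. The \emph{mass} of a linear combination is the sum of the moduli of its coefficients.

\begin{lemma}\label{lem:cond}
There are at most $x^{d+2}$ atoms with $q(\sigma)\le x$. If $q=q(\sigma)$ and $u\mid q$, then $E_{q/u}\sigma$ is a combination of atoms of period dividing $q/u$, with mass at most $u^{-8\theta}$.
\end{lemma}
\begin{proof}
By the Chinese remainder theorem, atoms and the operators $E_q$ factor over the primes. So we may assume that $q$ is a power of a prime $p>z$. The atoms of such periods are exactly the functions supported on a class $a+p^b\Z$ and given there by
\[
\sigma(a+p^by)=p^{b/2}e(f(y)/p^m),
\]
where $m\ge0$, $f\in\Z[y]$, $\deg f\le d$, $f(0)=0$ and $f\not\equiv0\pmod p$. As $p>d$, neither $f$ nor $f'$ vanishes identically as a function modulo $p$. For $m\ge2$ we have
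\begin{equation}\label{eq:taylor}
f(y+p^{m-1}j)\equiv f(y)+p^{m-1}jf'(y)\pmod{p^m}.
\end{equation}
It follows that $q(\sigma)=p^\nu$ with $\nu=b+m$. There are at most $(\nu+1)p^{\nu d}\le p^{\nu(d+1)}$ such atoms, which gives the count.

For $\nu\ge1$ we compute $E_{p^{\nu-1}}\sigma$.
\begin{itemize}
\item If $m=0$, it is $p^{-1/2}$ times an atom of least period $p^{\nu-1}$.
\item If $m=1$, it is a multiple of an atom of least period $p^{\nu-1}$. By Lemma \ref{lem:weil}, the coefficient has modulus at most $dp^{-1/2}$.
\item If $m\ge2$, then by \eqref{eq:taylor} it is the restriction of $\sigma$ to the classes $y\equiv y_0\pmod p$ with $p\mid f'(y_0)$. There are fewer than $d$ such classes, and each contributes $p^{-1/2}$ times an atom. The polynomial $f(y_0+py)-f(y_0)$ is divisible by $p^2$ but not by $p^{d+1}$. So the least period of this atom lies between $p^{\nu+1-d}$ and $p^{\nu-1}$.
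\end{itemize}
Each step multiplies the mass by at most $dp^{-1/2}\le p^{-1/3}$, and lowers $\nu$ by at least $1$ and at most $d$. Repeat until the period divides $q/u$. The mass is then at most $u^{-1/(3d)}=u^{-8\theta}$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $1\le x\le k^{2/\theta}$ and $q=q(\sigma)$. If $q\le x$, then $T_x\sigma=\sigma$. Otherwise $T_x\sigma$ is a combination of atoms of period at most $x$, with mass at most $C\ell^{-4}(x/q)^{2\theta}$.
\end{lemma}
\begin{proof}
The first claim is clear, so let $q>x$. M\"obius inversion gives
\[
T_x\sigma=\sum_{q'\mid q,\ q'\le x}\ \sum_{q''\mid q'}\mu(q'/q'')E_{q''}\sigma .
\]
The coefficient of $E_{q/u}\sigma$ vanishes unless $u\ge q/x>1$. Its modulus is at most the number of squarefree divisors of $u$, which is at most $u^{2\theta}$ because $u$ is rough. Also $q$ has at most $\log q$ prime factors. By Lemma \ref{lem:cond}, the mass is at most
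\[
\sum_{u\mid q,\ u\ge q/x}u^{-6\theta}
\le\Big(\frac xq\Big)^{4\theta}\Big(\prod_{p\mid q}(1+2\ell^{-5})-1\Big)
\le\Big(\frac xq\Big)^{4\theta}2\ell^{-5}q^{2\ell^{-5}}\log q .
\]
Since $\log x=O(\ell)$, we have $(x/q)^{2\theta}q^{2\ell^{-5}}\log q=O(\ell)$ uniformly in $q>x$.
\end{proof}

The next lemma is the central step. It enlarges any set of rough phases to a well-conditioned set on which every other atom has a small projection.

\begin{lemma}\label{lem:hull}
Given at most $k$ rough phases $\chi_j$, there is a set $\Omega$ of at most $k^C$ atoms that contains them and has the following properties. Here $\|h\|_\Omega$ is the least mass of an expansion of $h$ in $\Omega$.

(a) For each $\sigma\in\Omega$ there is a $j$ with $q(\sigma\bar\chi_j)\le k^C$.

(b) $\|h\|_\Omega\le k^C\|h\|$ for all $h\in\spn\Omega$.

(c) For every atom $\sigma\notin\Omega$, its orthogonal projection $\pi_\Omega\sigma$ onto $\spn\Omega$ satisfies $\|\pi_\Omega\sigma\|_\Omega\le\ell^{-2}$.
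\end{lemma}
\begin{proof}
Choose independent radii $x_j\ge1$ with $\Pr(x_j\ge x)=x^{-\theta}$. For an atom $\sigma$, put $q_j=q(\sigma\bar\chi_j)$ and $Y_j=x_j/q_j$. We claim that for some choice of the radii, $\max_jx_j\le k^{2/\theta}$ and every atom satisfies
\begin{equation}\label{eq:sample}
\sum_{j:\,Y_j<1}Y_j^{2\theta}\le4\,\#\{j:Y_j\ge1\}+C\ell .
\end{equation}
The bound on the radii fails with probability at most $1/k$. For a fixed atom, integration gives $E(Y_j^{2\theta};Y_j<1)\le q_j^{-\theta}=\Pr(Y_j\ge1)$. We have $e^{u/2}\le1+2u/3$ on $[0,1]$, and $1-e^{-2}>2/3$. Hence
\[
E\exp\big(\tfrac12Y_j^{2\theta}\mathbf 1\{Y_j<1\}-2\cdot\mathbf 1\{Y_j\ge1\}\big)\le1 .
\]
By independence and Markov's inequality, \eqref{eq:sample} fails for this atom with probability at most $k^{-C/2}$. When the radii are bounded as above, \eqref{eq:sample} is automatic for atoms with all $q_j>k^{3/\theta}$. By Lemma \ref{lem:cond} there are only $k^{O(1)}$ other atoms. A union bound with a large $C$ proves the claim.

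Fix such radii, and let $\Omega=\{\sigma:\max_jY_j\ge1\}$. This set contains the $\chi_j$, has at most $k^C$ elements, and satisfies (a). Define
\[
\Pi h=\sum_j\ \sum_{0\le r\le\log_2x_j}2^{r\theta}\,\chi_j\,T_{x_j/2^r}(\bar\chi_jh),
\]
where $r$ runs over integers. The operator $\Pi$ is self-adjoint, and its range lies in $\spn\Omega$. Expanding each term in characters gives $\|\Pi h\|_\Omega\le k^C\|h\|$.

Apply $\Pi$ to an atom $\sigma$ and use Lemma \ref{lem:ball}. The terms with $2^r\le Y_j$ add up to $f(\sigma)\sigma$ for a number $f(\sigma)$. This number is zero outside $\Omega$, is at least $1$ on $\Omega$, and satisfies $f(\sigma)\ge\frac12\sum_{Y_j\ge1}Y_j^\theta$. Every other term has an expansion in $\Omega$ of mass at most $C\ell^{-4}Y_j^{2\theta}2^{-r\theta}$. Summing over $r$ and using \eqref{eq:sample}, we get
\begin{equation}\label{eq:dom}
\|\Pi\sigma-f(\sigma)\sigma\|_\Omega\le C\ell^{-4}\Big(\sum_{Y_j\ge1}Y_j^\theta+\sum_{Y_j<1}Y_j^{2\theta}\Big)\le\tfrac12\ell^{-2}\max\{f(\sigma),1\}.
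\end{equation}
Let $F=\max_\Omega f$. For $\sigma\in\Omega$, \eqref{eq:dom} gives $\|\sigma-\Pi\sigma/F\|_\Omega\le1-1/(2F)$. By linearity, $\|h-\Pi h/F\|_\Omega\le(1-1/(2F))\|h\|_\Omega$ on $\spn\Omega$. Therefore
\[
\|h\|_\Omega\le2\|\Pi h\|_\Omega\qquad(h\in\spn\Omega),
\]
which proves (b). For (c), self-adjointness gives $\Pi\pi_\Omega\sigma=\Pi\sigma$. So $\|\pi_\Omega\sigma\|_\Omega\le2\|\Pi\sigma\|_\Omega\le\ell^{-2}$ by \eqref{eq:dom}.
\end{proof}

\section*{Appendix C}
\textit{Proof of Theorem \ref{thm:main}:} We may assume $P_j(0)=0$. Repeating $P_1$ with zero coefficients, we may assume that $k$ is large. If $n\le\exp(\ell^{60d+6})$, take $u_1=e(-P_1)s$ and use $\|u_1\|_W\le\sqrt n\|s\|$. From now on $n>\exp(\ell^{60d+6})$.

\medskip\noindent\textit{Step 1: Tame factors.} Put $D=\exp(\ell^{60d+3})$. Call $u$ \emph{tame} if $u(t)=F(t,t/n)$, where $F(t,x)$ has period at most $D$ in $t$, and $|F|,|\partial_xF|\le D$ on $\Z\times[0,1]$. Expand $F$ in characters of $t$, and expand each coefficient in a cosine series in $x$. This gives
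\begin{equation}\label{eq:tame}
\|u\|_W\le D^C .
\end{equation}
Say that $P$ \emph{splits with size $H$} if $P(t)=R(t)+S(t/n)$, coefficientwise modulo one, where $R$ is rational with common denominator at most $H$, and $S$ is a phase at $\infty$ with $|S|\le H$. There is $H=D^C$ such that, for tame $u$ and $u'$,
\begin{equation}\label{eq:far}
|\langle e(P_i)u,e(P_j)u'\rangle|\le\varepsilon\quad\text{unless $P_i-P_j$ splits with size $H$.}
\end{equation}
To see this, expand $u\bar u'$ in characters $e(at/q)$ with $q\le D^2$, and sum by parts. If the inner product exceeds $\varepsilon$, then for some $a$ a partial sum of $e(P_i(t)-P_j(t)+at/q)$ has modulus at least $D^{-C}n$. Its length is then at least $D^{-C}n$, and Lemma \ref{lem:weyl} gives the splitting.

\medskip\noindent\textit{Step 2: Clusters and coordinates.} Write $i\sim j$ if $P_i-P_j$ splits with size $H$. This defines a graph on $\{1,\dots,k\}$. Call two indices \emph{close} if their distance in it is at most $2$.

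Take any index and grow a ball around it in the closeness graph, until one more step would fail to double its size. This takes at most $\log_2k$ steps. Declare the ball a \emph{cluster} of colour $1$, put its outer boundary aside, and continue in the graph on the remaining indices. At least half of the indices receive colour $1$. Repeat on the indices put aside with colour $2$, and so on.

We obtain $O(\ell)$ colours and clusters of diameter $O(\ell)$. Call two different clusters \emph{adjacent} if they contain close indices. Adjacent clusters have different colours. By induction on the colour, let $J_{\mathcal C}$ be the union of the cluster $\mathcal C$ and the sets $J_{\mathcal C'}$ of all adjacent clusters of lower colour. Then:
\begin{itemize}
\item[(i)] $J_{\mathcal C}$ lies within distance $O(\ell^2)$ of $\mathcal C$.
\item[(ii)] For two adjacent clusters, one of the sets $J$ contains the other.
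\item[(iii)] For each $j$, the indices $i\sim j$ meet only $O(\ell)$ clusters, because those clusters are pairwise adjacent.
\end{itemize}

Fix an index $o$ as origin. If $i$ is within distance $O(\ell^2)$ of $o$, then adding splittings along a path shows that $P_i-P_o$ splits with size $H^{O(\ell^2)}=\exp(O(\ell^{60d+5}))$. Such a splitting is unique, because $n$ exceeds every fixed power of its size. By partial fractions,
\[
P_i(t)-P_o(t)=R_i(t)+\sum_{p\le z}S_{i,p}(t)+S_{i,\infty}(t/n)\pmod 1,
\]
where $e(R_i)$ is a rough phase and the $S_{i,v}$ are local phases. From now on $v$ ranges over $\infty$ and the primes $p\le z$. Since $z\le k$ and $|S_{i,\infty}|\le e^{k/2}$, Lemma \ref{lem:local} applies.

By uniqueness, a change of origin within distance $O(\ell^2)$ subtracts fixed polynomials from all the $R_i$ and $S_{i,v}$. We carry the objects below from one origin to another by this translation. It multiplies functions by fixed phases and preserves the conclusions of Lemma \ref{lem:hull}.

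\medskip\noindent\textit{Step 3: The enlarged space.} Let $L$ be as in Lemma \ref{lem:local}(b). Divide the local phases into \emph{cells}. At $\infty$ these are cubes of side $kL$, and at $p$ they are the cosets of the group $\{S:|S|\le L\}$. Choose an origin in each cluster, and divide the cluster into \emph{boxes}: two indices share a box if their local phases share a cell at every place. There are at most $k$ boxes.

Let $a$ be a box, and let $J_a$ be the set $J$ of its cluster. In $\{S_{i,v}:i\in J_a\}$, join two phases if their difference has height at most $L$. Let $\Sigma_{a,v}$ be the union of the connected components that meet $\{S_{j,v}:j\in a\}$. For $j\in a$ and $S\in\Sigma_{a,v}$ we have
\begin{equation}\label{eq:diam}
|S-S_{j,v}|\le2kL\quad(v=\infty),\qquad|S-S_{j,v}|\le L\quad(v=p).
\end{equation}
Let $\Omega_a$ be the set given by Lemma \ref{lem:hull} for the phases $e(R_j)$, $j\in a$. Put
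\[
G_a=\bigotimes_vV(\Sigma_{a,v}),\qquad\mathbb W_a=\spn\Omega_a\otimes G_a .
\]
An element of $\mathbb W_a$ is a function $F(t,x)$ on $\Z\times[0,1]$ that is periodic in $t$. By the Chinese remainder theorem, the tensor inner product is the mean over $t$ and $x$. Define
\[
\iota F(t)=e(P_o(t))F(t,t/n)\quad(1\le t\le n),\qquad W_a=\iota\mathbb W_a,\qquad\mathcal W=\sum_aW_a .
\]
The space $W_a$ does not depend on the origin, and $s\in\mathcal W$.

For $\sigma\in\Omega_a$ and $g\in G_a$, call $\iota(\sigma g)$ a \emph{piece} of type $(a,\sigma)$ and weight $\|g\|$. We record three facts.

(P1) \emph{A piece of weight one equals $e(P_j)u$, where $u$ is tame and $j=j(a,\sigma)\in a$.} Take $j$ from Lemma \ref{lem:hull}(a). Then $\sigma e(-R_j)$ has period and maximum at most $k^C$. By \eqref{eq:diam}, the function $g\prod_ve(-S_{j,v})$ has period at most $L^z$ in $t$. So each of its sections in $x$ has norm at most $L^{z/2}$. Apply Lemma \ref{lem:growth}(b) to each section, and note that $L^z=\exp(O(\ell^{60d+2}))$.

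(P2) \emph{Every $F\in\mathbb W_a$ can be written as $\sum_{\sigma\in\Omega_a}\sigma g_\sigma$ with $g_\sigma\in G_a$ and $\sum\|g_\sigma\|\le k^C\|F\|$.} Expand $F$ in an orthonormal basis of $\spn\Omega_a$, and apply Lemma \ref{lem:hull}(b) to each basis vector.

(P3) \emph{If $a$ and $b$ lie in the same cluster or in adjacent clusters, then with a common origin}
\[
|\langle\iota F,\iota F'\rangle-\langle F,F'\rangle|\le\varepsilon\|F\|\|F'\|\qquad(F\in\mathbb W_a,\ F'\in\mathbb W_b).
\]
For two pieces of weight one, (P1) and Step 2 bound the period, maximum and $x$-derivative of $F\overline{F'}$ by $\exp(O(\ell^{60d+5}))$. Riemann sums in each residue class then give an error of at most $\exp(O(\ell^{60d+5}))/n$. The general case follows from (P2).

For $w\in\mathcal W$, let $\|w\|_*$ be the infimum of the total weight over all decompositions of $w$ into pieces. By (P2) and (P3) this is a norm on the finite dimensional space $\mathcal W$, and
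\begin{equation}\label{eq:star}
\|w\|_*\le k^C\|w\|\qquad\text{if $w$ lies in a single }W_b .
\end{equation}
It remains to extend \eqref{eq:star} to all of $\mathcal W$.

\medskip\noindent\textit{Step 4: One projection.} Let $\mathsf P_b$ be the orthogonal projection of $\mathbb C^n$ onto $W_b$, and let $\mathsf Q_b=1-\mathsf P_b$. Then $\mathsf Q_b\mathcal W\subset\mathcal W$.

We claim that for each type $(a,\sigma)$ there are numbers $\eta_b\ge0$, with $\sum_b\eta_b\le1/4$, such that for all $g\in G_a$,
\begin{equation}\label{eq:step}
\mathsf Q_b\,\iota(\sigma g)=\iota(\sigma g')+r,\qquad g'\in G_a,\quad\|g'\|\le\|g\|,\quad\|r\|_*\le\eta_b\|g\| .
\end{equation}
For $b=a$ we take $g'=0$ and $r=0$. For the other boxes, let $j=j(a,\sigma)$ and $\|g\|=1$.

Suppose first that $b$ contains no $i\sim j$. By (P1)--(P3) and \eqref{eq:far}, $\|\mathsf P_b\iota(\sigma g)\|\le k^C\varepsilon$. By \eqref{eq:star}, we get \eqref{eq:step} with $g'=g$ and $\eta_b=k^C\varepsilon$.

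Suppose now that $b$ contains some $i\sim j$, and use a common origin for $a$ and $b$. Let $\pi_a$, $\pi_b$ and $\pi_{ab}$ be the orthogonal projections onto $G_a$, $G_b$ and
\[
G_{ab}=\bigotimes_vV(\Sigma_{a,v}\cap\Sigma_{b,v})\subset G_a\cap G_b .
\]
We first show that
\begin{equation}\label{eq:commute}
\|\pi_b\pi_a-\pi_{ab}\|\le2(z+1)\varepsilon .
\end{equation}
Taking adjoints interchanges $a$ and $b$, so by (ii) we may assume $J_a\subset J_b$. The set $\Sigma_{b,v}$ is a union of components of $\{S_{i,v}:i\in J_b\}$. Hence all cross differences between $\Sigma_{a,v}\setminus\Sigma_{b,v}$ and $\Sigma_{b,v}$ have height greater than $L$.

Write $f\in V(\Sigma_{a,v})$ as $f_1+f_2$, with $f_1\in V(\Sigma_{a,v}\cap\Sigma_{b,v})$ and $f_2\in V(\Sigma_{a,v}\setminus\Sigma_{b,v})$. Lemma \ref{lem:local}(b) gives $\|f_2\|\le2\|f\|$. It also shows that the projection of $f_2$ onto $V(\Sigma_{b,v})$ has norm at most $\varepsilon\|f_2\|$. So the projections of $f$ onto $V(\Sigma_{b,v})$ and onto $V(\Sigma_{a,v}\cap\Sigma_{b,v})$ differ by at most $2\varepsilon\|f\|$. Telescoping over the places proves \eqref{eq:commute}.

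The orthogonal projection of $\sigma g$ onto $\mathbb W_b$ is $(\pi_{\Omega_b}\sigma)(\pi_bg)$. By (P3), its image under $\iota$ differs from $\mathsf P_b\iota(\sigma g)$ by an element of $W_b$ of norm $O(\varepsilon)$. Together with \eqref{eq:commute} and \eqref{eq:star}, this gives
\[
\mathsf P_b\,\iota(\sigma g)=\iota\big((\pi_{\Omega_b}\sigma)(\pi_{ab}g)\big)+r',\qquad r'\in W_b,\quad\|r'\|_*\le k^C\varepsilon .
\]
There are now three cases.
\begin{itemize}
\item If $\sigma\in\Omega_b$, take $g'=g-\pi_{ab}g$ and $\eta_b=k^C\varepsilon$.
\item If $\sigma\notin\Omega_b$ and $G_{ab}=0$, take $g'=g$ and $\eta_b=k^C\varepsilon$.
\item If $\sigma\notin\Omega_b$ and $G_{ab}\ne0$, take $g'=g$. By Lemma \ref{lem:hull}(c) we may take $\eta_b=\ell^{-2}+k^C\varepsilon$.
\end{itemize}
In the last case, \eqref{eq:diam} shows that the cell of $b$ at each prime contains $S_{j,p}$, and that its cell at $\infty$ is within $4kL$ of $S_{j,\infty}$. This allows only $O(1)$ boxes in each cluster, and hence $O(\ell)$ boxes by (iii). Thus $\sum_b\eta_b=O(\ell^{-1})+k^C\varepsilon\le1/4$, and the claim is proved.

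\medskip\noindent\textit{Step 5: Contraction.} Number the boxes $1,\dots,m$. Put $\mathsf U_b=\mathsf Q_m\cdots\mathsf Q_b$ and $\mathsf U_{m+1}=1$. Let $\nu<\infty$ be the largest operator norm of the $\mathsf U_b$ on $(\mathcal W,\|\cdot\|_*)$.

Apply \eqref{eq:step} repeatedly to a piece $w$ of type $(a,\sigma)$ and weight one. We get
\[
\mathsf U_bw=w'+\sum_{b'\ge b}\mathsf U_{b'+1}r_{b'},\qquad\sum_{b'}\|r_{b'}\|_*\le\tfrac14,
\]
where $w'$ is a piece of weight at most one. Hence $\nu\le1+\nu/4$, that is, $\nu\le4/3$. For $b=1$ the product contains $\mathsf Q_a$, so $w'=0$. Therefore $\mathsf U_1$ has norm at most $1/3$. Finally,
\[
s=\mathsf U_1s+\sum_{b=1}^m\mathsf P_b\mathsf Q_{b-1}\cdots\mathsf Q_1s .
\]
The $b$-th term of the sum lies in $W_b$ and has root mean square at most $\|s\|$. By \eqref{eq:star},
\[
\|s\|_*\le\tfrac13\|s\|_*+k^C\|s\| .
\]
So $s$ is a sum of pieces of total weight at most $k^C\|s\|$. Collect these according to the index $j$ in (P1), and use \eqref{eq:tame}. We obtain $\sum_j\|u_j\|_W\le k^CD^C\|s\|\le\exp(\ell^{60d+6})\|s\|$. \qed

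\section*{Appendix D}
Here $p$ is again the number of components.

\medskip\noindent\textit{Proof of Lemma \ref{lem:noise}:} We use the standard Salem--Zygmund argument. By Minkowski's inequality it is enough to treat $X=\epsilon$. By symmetrisation we may multiply the entries by independent random signs.

There is a grid of at most $(2MN)^C$ parameter values such that every $\psi_{\vt}$ is uniformly within $1/(MN)$ of a grid chirp. Condition on $\epsilon$. Hoeffding's inequality and a union bound show that the fourth moment of $\tau$ is at most $C\|\epsilon\|^4\{\log(2MN)/MN\}^2$. Since $E\|\epsilon\|^4\le E\epsilon(0,0)^4$, the moment bound follows. It implies $\sum_{M,N}(MN)^{4/5}E\tau^4<\infty$, which gives the almost sure statement. \qed

\medskip\noindent\textit{Proof of Theorem \ref{thm:2d}:} The first two inequalities hold because $\|\psi_{\vt}\|=1$. We have $h\in V\otimes V'$, where each of $V$ and $V'$ is spanned by at most $4p$ one dimensional complex chirps. The singular value decomposition gives
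\[
h=\sum_{i\le4p}\lambda_i\,f_i\otimes g_i,\qquad f_i\in V,\quad g_i\in V',\quad\|f_i\|=\|g_i\|=1,\quad\sum_i\lambda_i^2=\|h\|^2 .
\]
Theorem \ref{thm:main} gives $\|f_i\otimes g_i\|_\amp\le K_2(4p)^2$. Since $\sum_i\lambda_i\le2\sqrt p\,\|h\|$, we get $\|h\|_\amp\le\kappa_p\|h\|$. By \eqref{eq:dual}, $\|h\|^2\le\kappa_p\|h\|\|h\|_\per$, which is the last inequality. \qed

\medskip\noindent\textit{Proof of Theorem \ref{thm:equiv}:} Put $r=y-f$. If $g\in\cS_p$, then $h=g-f\in\cS_{2p}$. By \eqref{eq:dual} and Theorem \ref{thm:2d},
\[
\|r\|^2-\|r-h\|^2=2\langle r,h\rangle-\|h\|^2\le2\kappa_p\|r\|_\per\|h\|-\|h\|^2\le\kappa_p^2\|r\|_\per^2 .
\]
This is the first inequality. For the second, choose $\vt$ so that $c=\langle r,\psi_{\vt}\rangle$ has modulus $\|r\|_\per$, and put $h=\re(c\psi_{\vt})\in\cS_1$. Then
\begin{equation}\label{eq:one}
\langle r,h\rangle=|c|^2,\qquad\|h\|\le\|h\|_\amp\le|c| ,
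\end{equation}
so $\|r-h\|^2\le\|r\|^2-|c|^2$. Taking $f=0$ in both arguments, and using $Q_p\le Q_1$, gives \eqref{eq:headline}. \qed

\medskip\noindent\textit{Proof of Theorem \ref{thm:sampling}:} (a) Suppose that $s$ vanishes at $n-1\ge K_d(k)^2$ consecutive integers, and let $t_0$ be the next integer on either side. After a translation, Theorem \ref{thm:main} on these $n$ points gives $|s(t_0)|\le K_d(k)n^{-1/2}|s(t_0)|$. Hence $s(t_0)=0$, and we continue by induction. For two signals in $\cS_p$, apply this to their difference, first along the rows of the block and then along every column.

(b) Let $q=v_1\cdots v_r$ be the product of the first $r$ odd primes. The number of squares modulo $q$, including zero, is $p=\prod_i(v_i+1)/2$. Put
\[
f(m)=\prod_a\big\{e(m^2/q)-e(a/q)\big\},
\]
where $a$ runs over the non-zero squares. This is a combination of the $p$ chirps $e(jm^2/q)$, $0\le j<p$. It is non-zero exactly when $q\mid m$. So $\re\{f(m)/f(0)\}$, regarded as a function of $(m,n)$, is a non-zero signal in $\cS_p$ that vanishes on a block of side $q-1$. Finally $q/p\ge(3/2)^r$, and $r\ge c\log p/\log\log p$ by Chebyshev's estimates. \qed

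\medskip\noindent\textit{Proof of Theorem \ref{thm:stat}:} (a) Let $h=\hat s-s$. The inequality $Q(\hat s)\le Q(s)+1$ gives
\[
\|h\|^2\le2\langle X,h\rangle+(MN)^{-1}\le2\kappa_p\tau\|h\|+(MN)^{-1},
\]
and the first bound follows. The second follows from $\|f-s\|\le\kappa_p\|f-s\|_\per$ and the triangle inequality.

(b) We adapt the analysis of the greedy algorithm by DeVore and Temlyakov \cite{DT}. If $s=0$, the algorithm stops at once, so assume $s\ne0$. Let $c_i$ be the coefficient used in the $i$-th update, and let $h_i=s-\tilde s$ after that update. Put
\[
a_i=\|h_i\|^2,\qquad b_i=\kappa_p\|s\|+\sum_{j\le i}|c_j| .
\]
By Theorem \ref{thm:2d}, $\|h_i\|_\amp\le b_i$. At every update $\tau\le|c_{i+1}|/4$, so \eqref{eq:one} and \eqref{eq:dual} give
\[
a_{i+1}\le a_i-\tfrac12|c_{i+1}|^2,\qquad a_i\le b_i\|h_i\|_\per\le\tfrac54b_i|c_{i+1}| .
\]
The first inequality bounds the number of updates, since $|c_{i+1}|>\omega$. With $x=|c_{i+1}|/b_i$, the two together give $a_{i+1}\le a_i(1-2x/5)$, while $b_{i+1}=b_i(1+x)$. Thus $a_ib_i^{2/5}$ does not increase. When the algorithm stops we have $a_i\le\frac54\omega b_i$. Therefore $a_i^{7/5}\le a_0(\frac54\omega b_0)^{2/5}$, which gives the stated bound.

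(c) By Lemma \ref{lem:noise}, almost surely $\tau\le\omega/4$ for all large $MN$. This event does not depend on $s$. In the stated range of $p$ we have $\kappa_p=(MN)^{o(1)}$, so (c) follows from (b). \qed

\end{document}
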